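# Superlinear Alternating Mahalanobis Distance Minimization Beyond CP Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating Mahalanobis distance minimization (AMDM) computes an exact CP decomposition at a superlinear rate, although it updates one factor at a time. We ask which property of the diagonal core makes this possible. We formulate AMDM for an arbitrary prescribed core and show that its local behaviour depends on the core alone. The method converges superlinearly for every direct sum of tensor networks with factors of full column rank, which includes tensor ring, PEPS and rank-$(L_r,L_r,1)$ block term decompositions. The order of convergence is governed by the cycles of the network, and we determine it exactly for rings and rectangular grids. For tensors of order three we prove a converse: up to a change of basis, every sweep is superlinear if and only if the core is a direct sum of matrix multiplication tensors. Finally, we allow an arbitrary ground metric on the core space. A generic equidimensional core with mode length at least five then admits a superlinear sweep if and only if its order is at least five.

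## 1. Introduction

Many tensor decompositions have the form
$$\mathcal T=[\![\mathcal G;A_1,\dots,A_N]\!]=\mathcal G\times_1A_1\cdots\times_NA_N, \tag{1.1}$$
where the core $\mathcal G$ is prescribed and the factors $A_n$ are unknown. A diagonal core gives the CP decomposition. Other cores give block term decompositions [5], tensor rings [15] and projected entangled pair states (PEPS) [9]. The usual algorithm for these problems is alternating least squares (ALS), whose local convergence is in general linear [8, 12]. Gauss–Newton methods converge faster, but solve a system coupling all the factors [11].

A few alternating methods are known to do better. Singh and Solomonik [10] introduced AMDM and proved that it converges superlinearly to exact CP decompositions with factors of full column rank. For order three, the same update appears in chemometrics as alternating trilinear decomposition [14]. Hu, Iwen, Needell and Wang [6] proved superlinear convergence of ALS for orthogonally decomposable tensors. For tensor rings, Chen, Li and Lu [4] proved that ALS converges in one sweep after a large increase of the bond dimension. We know of no superlinear convergence theorem for an alternating method on a network with cycles at its true bond dimension.

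In this work, we ask for which cores the superlinear convergence of AMDM survives.

### 1.1. Motivation: Dependence on the Core

The proof in [10] uses the fact that a Hadamard product with the identity is diagonal, so that first-order errors only rescale columns. The update itself makes sense for any core, and one might expect whitening by pseudoinverses to give superlinear convergence in general. It does not. For the $3\times3\times3$ cross product tensor, the linearized iteration has rate $1/8$ per sweep (Section 5). The speed of AMDM therefore reflects an algebraic property of the core.

### 1.2. Convergence Results

In Section 4, we show that AMDM converges at least quadratically for every direct sum of network cores. The constants do not depend on the factors. For a network whose shortest cycle has length $g$, the order per sweep lies between $g-1$ and $\alpha_g^g$, where $\alpha_g$ is the positive root of
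$$x^{g-1}=1+x+\dots+x^{g-2}.$$
The upper value is attained for rings, and for rectangular grids with a suitable update order. An $N$-site ring thus has the order $\alpha_N^N$ found for CP in [10]. A grid has order $\alpha_4^4\approx11.44$, whatever its size.

In Section 5, we show that there are no further examples of order three. If every three consecutive updates contract the residual superlinearly, the core is equivalent to a direct sum of matrix multiplication tensors. CP decomposition is the case of $1\times1$ matrices.

### 1.3. Generalization to Other Ground Metrics

The Mahalanobis formulation leaves the metric on the core space free. In Section 6, we show that for a generic core no metric gives a superlinear sweep when $N=3$ or $4$. When $N\ge5$ such a metric exists, and it is found by solving linear systems that involve only the core.

## 2. Background

### 2.1. Notation and Definitions

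Tensors are real or complex, $N\ge3$, and norms are Frobenius norms. We write $G_{(n)}$ for the mode-$n$ matricization of $\mathcal G$, and call its rows the mode-$n$ slices. The symbols $\times_n$, $*$ and $\dagger$ denote the mode-$n$ product, conjugate transpose and pseudoinverse.

Throughout, $\mathcal G$ has size $R_1\times\dots\times R_N$ and is *concise*, meaning that every $G_{(n)}$ has full row rank. We assume that (1.1) holds exactly and that each $I_n\times R_n$ factor $A_n$ has full column rank. Two cores are *equivalent* if they differ by invertible mode products. Equivalent cores describe the same decomposition. A *direct sum* is a block diagonal tensor.

### 2.2. Network Cores

Let $\Gamma$ be a simple graph on $\{1,\dots,N\}$ with a bond dimension $r_e\ge2$ on each edge. Isolated vertices are allowed. Mode $n$ is indexed by tuples $(i_e)_{e\ni n}$ with $1\le i_e\le r_e$. The *network core* is
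$$\mathcal G=\bigotimes_e\omega_e,\qquad \omega_e=\sum_{i=1}^{r_e}\mathbf e_i\otimes\mathbf e_i,$$
where the two halves of $\omega_e$ belong to the endpoints of $e$. Then (1.1) is the tensor network with $A_n$ at vertex $n$, and full column rank is the usual injectivity assumption [9].

The network cores on three vertices are the matrix multiplication tensors, with a missing edge counted as dimension one. Direct sums of edgeless cores give CP. Direct sums of three-vertex cores with the single edge $\{1,2\}$ give rank-$(L_r,L_r,1)$ block term decompositions.

## 3. Description of the Algorithm

Let $B_1,\dots,B_N$ be the current factors, of full column rank. Whitening the residual in all modes except $n$ gives the matrix
$$\Delta=(\mathcal T\times_{m\ne n}B_m^\dagger)_{(n)}-B_nG_{(n)}.$$
We minimize $\operatorname{tr}(\Delta M_n\Delta^*)$ over $B_n$, for a fixed positive definite ground metric $M_n$. The minimizer depends on $M_n$ only through
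$$H_n=M_nG_{(n)}^*(G_{(n)}M_nG_{(n)}^*)^{-1},$$
which is a right inverse of $G_{(n)}$. Every right inverse $H$ of a matrix $G$ arises in this way, from $M=HH^*+(I-HG)(I-HG)^*$.

> **Algorithm 3.1.** AMDM with a prescribed core.
>
> **Input:** $\mathcal T$, right inverses $H_n$ of $G_{(n)}$, initial factors $B_n$.
>
> Until convergence, perform a sweep: for $n=1,\dots,N$, set
> $$B_n\leftarrow(\mathcal T\times_{m\ne n}B_m^\dagger)_{(n)}H_n.$$

The *standard* choice is $M_n=I$, that is, $H_n=G_{(n)}^\dagger$. For a diagonal core this is the algorithm of [10].

### 3.1. Cost Analysis

The matrices $H_n$ are computed once. With $R=\max_nR_n$, an update costs $O(NR\prod_mI_m)$ for the contractions and $O(I_nR_n^2)$ for one new pseudoinverse. For fixed $N$, the contractions have the same order of cost as forming the right-hand side of an ALS subproblem.

## 4. Convergence Rate for Tensor Networks

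We measure the error by the relative factors and the whitened residual,
$$X_n=B_n^\dagger A_n,\qquad \mathcal E=[\![\mathcal G;X_1,\dots,X_N]\!]-\mathcal G.$$
We write $X=(X_1,\dots,X_N)$, and $X^{(k)},\mathcal E_k$ for the values after $k$ sweeps. The first two lemmas hold for any right inverses.

**Lemma 4.1.** *Let $F_n=(\mathcal G\times_{m\ne n}X_m)_{(n)}H_n$. For $X$ near the identity, updating mode $n$ gives*
$$B_n^+=A_nF_n,\qquad X_n^+=F_n^{-1}=(I+E_{(n)}H_n)^{-1}X_n. \tag{4.1}$$

*Proof.* Substituting (1.1) into the update gives $B_n^+=A_nF_n$. The matrix $F_n$ is near $I$, so it is invertible and $(A_nF_n)^\dagger A_n=F_n^{-1}$. Finally, $X_nF_n=(G_{(n)}+E_{(n)})H_n=I+E_{(n)}H_n$. ∎

The iteration on $X$ therefore does not involve the true factors. After the first sweep we also have $\mathcal T-[\![\mathcal G;B_1,\dots,B_N]\!]=[\![\mathcal E;B_1,\dots,B_N]\!]$, so the ordinary residual has the same order of convergence as $\mathcal E$.

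We call a sweep *superlinear* if its final residual is $o(\|\mathcal E\|)$ as the starting point $X$ tends to the identity. We call a *core* superlinear if the standard sweep is superlinear for every order of the modes.

As for ALS [8, 12], the linearized sweep is a product of projections. Define
$$V_n=\{\mathcal G\times_nY: Y \text{ of size } R_n\times R_n\},\qquad V=V_1+\dots+V_N,$$
$$P_n\mathcal Z=\mathcal G\times_n(Z_{(n)}H_n),\qquad Q_n=I-P_n.$$
The map $P_n$ is a projection onto $V_n$, and it is orthogonal in the standard case. It preserves $V$.

**Lemma 4.2.** *The sweep $1,\dots,N$ is superlinear if and only if $Q_N\cdots Q_1V=0$. In that case there are $\delta,C>0$, depending only on $\mathcal G$ and the $H_n$, such that from every start with $\max_n\|X_n-I\|<\delta$ the algorithm converges to an exact decomposition, and*
$$\|\mathcal E_{k+1}\|\le C\|\mathcal E_k\|^2,\qquad \|X^{(k)}-X^{(\infty)}\|\le C\|\mathcal E_k\|. \tag{4.2}$$

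*Proof.* By (4.1), an update moves $X$ by $O(\|\mathcal E\|)$ and replaces $\mathcal E$ by
$$(\mathcal G+\mathcal E)\times_n(I+E_{(n)}H_n)^{-1}-\mathcal G=Q_n\mathcal E+O(\|\mathcal E\|^2).$$
A sweep therefore produces $Q_N\cdots Q_1\mathcal E+O(\|\mathcal E\|^2)$. The starts $X_n=I+tY_n$ have $\mathcal E=t\sum_n\mathcal G\times_nY_n+O(t^2)$, which proves necessity.

The map $X\mapsto[\![\mathcal G;X]\!]$ is the orbit map of a group action, so it has constant rank. It sends a small neighbourhood of the identity onto a submanifold whose tangent space at $\mathcal G$ is $V$. Hence $\operatorname{dist}(\mathcal E,V)=O(\|\mathcal E\|^2)$. If the product vanishes on $V$, the quadratic bound follows.

For small $\delta$, each sweep then at least halves the residual. All movement after sweep $k$ sums to $O(\|\mathcal E_k\|)$. The iterates thus stay in the neighbourhood where these estimates hold, and converge to a point with zero residual. ∎

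From here to the end of Section 5 we use the standard choice of $H_n$.

**Lemma 4.3.** *Every direct sum of network cores is superlinear.*

*Proof.* It suffices to show that the $P_n$ commute, since $Q_nV_n=0$.

For one network, let $\Omega_e$ be the orthogonal projection onto $\omega_e$, acting on the two indices of edge $e$. The space $V_n$ consists of arbitrary tensors on the edges at $n$, tensored with $\omega_e$ on all other edges. Thus $P_n=\prod_{e\not\ni n}\Omega_e$, and these projections commute.

For a direct sum, split the core space into blocks $(a_1,\dots,a_N)$, where $a_n$ labels a summand in mode $n$. Each $P_n$ preserves each block, and vanishes on it unless all labels other than $a_n$ agree. If all $N$ labels agree, we recover the projections of one summand. Otherwise, since $N\ge3$, at most one $P_n$ is nonzero on the block. ∎

We now find the order of convergence for a single network. The role of column scalings is played by the Kronecker products $\bigotimes_{e\ni n}K_e$, which form an analytic submanifold near $I$. Choose analytic coordinates $(y_n,z_n)$ for $X_n$, centred at $I$, in which this submanifold is $z_n=0$. Put $\epsilon_n=\|z_n\|$. The next lemma is the network counterpart of the product bound in [10, Lemma 4.1].

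**Lemma 4.4.** *There is $K\ge1$ such that, near the identity, updating mode $n$ gives*
$$\epsilon_n^+\le K\max_{\gamma\ni n}\ \prod_{m\in\gamma\setminus\{n\}}\epsilon_m, \tag{4.3}$$
*where $\gamma$ ranges over the cycles through $n$. If there is no such cycle, $\epsilon_n^+=0$.*

*Proof.* We have $G_{(n)}G_{(n)}^*=c_nI$ with $c_n=\prod_{e\not\ni n}r_e$. Hence
$$F_n[(i_e)_{e\ni n},(j_e)_{e\ni n}]=\frac1{c_n}\sum_{(i_e,j_e)_{e\not\ni n}}\ \prod_{m\ne n}X_m[(j_e)_{e\ni m},(i_e)_{e\ni m}]. \tag{4.4}$$

Let $J$ be a set of vertices other than $n$ such that $J\cup\{n\}$ contains no cycle through $n$. Suppose that $z_m=0$ for all $m\notin J\cup\{n\}$, so these $X_m$ factor over their edges. Join two edges when they share a vertex in $J$. The sum (4.4) factors over the connected classes of this relation. Two edges at $n$ cannot lie in one class, since their other endpoints would be joined by a path in $J$. Therefore $F_n$ and its inverse are Kronecker products, and $z_n^+=0$.

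Expand $z_n^+$ as a power series in the coordinates of the other factors. By the preceding paragraph, every monomial that occurs contains, for some cycle $\gamma\ni n$, a coordinate of $z_m$ for each $m\in\gamma\setminus\{n\}$. Grouping the monomials accordingly and using absolute convergence gives (4.3). ∎

Define the *order per sweep* $\lambda_*$ as the supremum of all $\lambda>1$ such that every sufficiently close start satisfies $\|\mathcal E_k\|=O(q^{\lambda^k})$ for some $q<1$.

**Theorem 4.5.** *Let $\mathcal G$ be the network core of $\Gamma$.*

1. *If $\Gamma$ is a forest, every sufficiently close start gives an exact decomposition after two sweeps.*
2. *If the shortest cycle has length $g$, then $g-1\le\lambda_*\le\alpha_g^g$ for every update order.*
3. *For a ring, $\lambda_*=\alpha_N^N$ for every update order.*
4. *For a rectangular grid of size at least $2\times2$, with the four classes $(i\bmod2,\ j\bmod2)$ updated one after another, $\lambda_*=\alpha_4^4$.*

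*Proof.* We first bound the residual by the $\epsilon_n$. Suppose all $X_n$ are Kronecker products. They remain so by Lemma 4.4, and $\mathcal G+\mathcal E$ is a multiple of a product $\bigotimes_e\omega'_e$.

Updating mode $n$ changes only this multiple and the $\omega'_e$ with $e\ni n$. It enforces $(G_{(n)}+E_{(n)})H_n=I$. The left side is a multiple of the Kronecker product of these $\omega'_e$, viewed as matrices, so each becomes proportional to $\omega_e$. After a sweep, $\mathcal G+\mathcal E=c\,\mathcal G$, and the same equation gives $c=1$. Since the sweep is smooth, we conclude for general iterates that
$$\|\mathcal E_{k+1}\|=O\big(\max_n\epsilon_n^{(k)}\big). \tag{4.5}$$
Together with Lemma 4.4, this proves part 1.

*Lower bounds.* Number the vertices in update order. Suppose that $\lambda>1$ and positive weights $\ell_n$ satisfy
$$\lambda\ell_n\le\lambda\sum_{m\in\gamma,\ m<n}\ell_m+\sum_{m\in\gamma,\ m>n}\ell_m\qquad\text{for all cycles }\gamma\text{ and all }n\in\gamma. \tag{4.6}$$
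Each product in (4.3) has at least two factors, so $K\epsilon_n^+\le\max_\gamma\prod_m(K\epsilon_m)$. A close start has $K\epsilon_n^{(0)}\le2^{-\ell_n}$. Induction over the updates gives $K\epsilon_n^{(k)}\le2^{-\lambda^k\ell_n}$. Hence $\lambda_*\ge\lambda$ by (4.5).

Condition (4.6) always holds with $\ell_n=1$ and $\lambda=g-1$. For a ring it holds with equality for $\ell_n=\alpha_N^n$ and $\lambda=\alpha_N^N$.

For the grid, write $\alpha=\alpha_4$ and number the classes $0,1,2,3$ in update order. Give class $c$ the weight $\alpha^c$, and take $\lambda=\alpha^4$. Divide (4.6) by $\ell_n$. A vertex whose class exceeds that of $n$ by $j\in\{1,2,3\}$ modulo $4$ contributes $\alpha^j$. Another vertex in the class of $n$ contributes at least $1$.

A cycle meeting all four classes thus contributes at least $\alpha+\alpha^2+\alpha^3=\alpha^4$. A cycle missing a class is a subdivision of a cycle in the grid of spacing two. It has at least two vertices in each of the remaining classes, and contributes at least $1+2\alpha+2\alpha^2=\alpha^4$.

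*Upper bound.* Fix a cycle $\gamma$ of length $g$. For a bond index $i$, put $\bar i=\min(i,2)$. Take $X_m$ to be scalar for $m\notin\gamma$. For $m\in\gamma$, with consecutive cycle edges $e,f$, take $X_m$ to be diagonal with entries $x_m(\bar i_e,\bar i_f)$. Here $x_m$ is a nonsingular $2\times2$ matrix whose entries are arbitrarily close to $1$.

By (4.4), the iteration preserves this form. For $n\in\gamma$, the $2\times2$ matrix representing $F_n$ is, up to transposition and a scalar near $1$, the product of the other $x_m$ around $\gamma$, separated by the matrices $\operatorname{diag}(1/r_e,\,1-1/r_e)$. Inverting $F_n$ takes entrywise reciprocals. This divides the absolute value of the $2\times2$ determinant by the product of the moduli of the four entries, which is near $1$. Thus $d_n=|\det x_n|$ satisfies
$$d_n^+\ge c\prod_{m\in\gamma\setminus\{n\}}d_m$$
for a constant $0<c\le1$.

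List the vertices of $\gamma$ as $n_1,\dots,n_g$ in update order, and write $\alpha=\alpha_g$. Choose $0<q<1$ with $c\,d_{n_j}^{(0)}\ge q^{\alpha^j}$ for all $j$. The same induction as before gives $c\,d_{n_j}^{(k)}\ge q^{\alpha^{gk+j}}$.

The limit $X_n^{(\infty)}$ is a Kronecker product because $\epsilon_n^{(k)}\to0$, so $d_n^{(\infty)}=0$. By (4.2), $d_n^{(k)}=O(\|\mathcal E_k\|)$. Hence $\lambda_*\le\alpha^g$. ∎

## 5. Classification of Cores of Order Three

Let $N=3$. The $Q_n$ are self-adjoint on $V$, so reversing a sweep does not affect the criterion of Lemma 4.2. A core is therefore superlinear exactly when the cyclic sweep is superlinear from each of its three starting modes. The criterion is also unchanged by complexification, and we work over $\mathbb C$ in this section.

The proof of the classification uses the adjoint algebras of a tensor [13]. The idea of factoring a space by commuting algebras is familiar from Bravyi and Vyalyi [3], and a related normal form for tripartite stabilizer states is proved in [2]. Those results start from commuting operators. Our projections $P_n$ are not assumed to commute, and the following lemma takes the place of that assumption.

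**Lemma 5.1.** *If $\mathcal G$ is superlinear, then*
$$P_1V_2\subseteq(V_1\cap V_2)+(V_1\cap V_3),$$
*and likewise for every permutation of the modes.*

*Proof.* Restrict all operators to $V$, and put $D=P_1P_2-P_2P_1=Q_1Q_2-Q_2Q_1$. Lemma 4.2 gives $Q_3D=0$, so the range of $D$ lies in $V_3$.

The operator $L=P_1P_2P_1=(P_1P_2)(P_1P_2)^*$ has range $P_1V_2$ and eigenvalues in $[0,1]$. Its eigenvectors with eigenvalue $1$ lie in $V_1\cap V_2$. Expanding the products gives $L-L^2=-D^2P_1$. Hence its eigenvectors with eigenvalue in $(0,1)$ lie in the range of $D$, and so in $V_1\cap V_3$. These two kinds of eigenvectors span the range of $L$. ∎

Let $S$ be the span of the mode-1 slices, viewed as $R_2\times R_3$ matrices. Call a subspace $S'\subseteq S$ *invariant* if it is preserved by every left multiplication and every right multiplication that preserves $S$. Say that $S'$ *splits* if it has a complement $S''$ in $S$ such that the column spans of $S'$ and $S''$ meet only in zero, and likewise their row spans.

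Both notions are preserved under equivalence of cores. By conciseness, a splitting with $S',S''\ne0$ exhibits $\mathcal G$ as a direct sum in suitable bases.

**Lemma 5.2.** *If $\mathcal G$ is superlinear, every invariant subspace of slices splits, in each of the three modes.*

*Proof.* The map $P_1$ applies the orthogonal projection $\pi$ onto $S$ to each slice. Apply Lemma 5.1 to $\mathcal G\times_2Y$, for an arbitrary $Y$. We obtain matrices $Y',Z$ with $Y'S\subseteq S$ and $SZ\subseteq S$ such that
$$\pi(YW)=Y'W+WZ\qquad\text{for all }W\in S.$$
Let $S'$ be invariant and let $S''$ be its orthogonal complement in $S$. Then $\pi(YS')\subseteq S'$, so $\operatorname{tr}(YW'W''^*)=0$ for all $W'\in S'$ and $W''\in S''$. Since $Y$ is arbitrary, $W'W''^*=0$, and the row spans are orthogonal. Exchanging modes 2 and 3 shows that the column spans are orthogonal. ∎

**Theorem 5.3.** *A concise complex core of order three is equivalent to a superlinear core if and only if it is equivalent to a direct sum of matrix multiplication tensors.*

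*Proof.* Sufficiency is Lemma 4.3. For necessity, change bases so that $\mathcal G=\bigoplus_a\mathcal G_a$, where no summand is equivalent to a nontrivial direct sum. The conclusion of Lemma 5.2 still holds in these bases.

We first show that the slice space $S_a$ of a summand has no nontrivial invariant subspace. We have $S=\bigoplus_aS_a$. If $YS\subseteq S$, then $Y_{ab}W=0$ for $a\ne b$ and $W\in S_b$. By conciseness, $Y$ is block diagonal, and its diagonal blocks preserve the $S_a$. The same holds for right multiplications.

An invariant subspace $S'$ of $S_a$ is therefore invariant in $S$, and splits with some complement $S''$. Then $S''\cap S_a$ splits it inside $S_a$. Since $\mathcal G_a$ is indecomposable, $S'$ is $0$ or $S_a$. This argument applies in all three modes.

Now replace $\mathcal G$ by one summand, and for $n\ne m$ define
$$\mathcal A_{nm}=\{Y:\mathcal G\times_nY\in V_m\}.$$
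For $Y\in\mathcal A_{nm}$, conciseness gives a unique $\theta(Y)$ with $\mathcal G\times_nY=\mathcal G\times_m\theta(Y)$. Products in different modes commute, so
$$\mathcal G\times_n(YY')=\mathcal G\times_m\big(\theta(Y')\theta(Y)\big).$$
Thus $\mathcal A_{nm}$ is a unital algebra and $\theta$ is an anti-isomorphism onto $\mathcal A_{mn}$. If $Y\in\mathcal A_{12}$ and $Z\in\mathcal A_{13}$, both $\mathcal G\times_1YZ$ and $\mathcal G\times_1ZY$ equal $\mathcal G\times_2\theta(Y)\times_3\theta(Z)$. Hence $\mathcal A_{12}$ and $\mathcal A_{13}$ commute.

The map $x\mapsto xG_{(1)}$ identifies the common invariant subspaces of these two algebras, acting on row vectors, with the invariant subspaces of $S$. The algebras therefore act jointly irreducibly on row vectors, and by duality on $\mathbb C^{R_1}$.

Take a simple $\mathcal A_{12}$-submodule $U_{12}$ of $\mathbb C^{R_1}$. Its images under $\mathcal A_{13}$ span a jointly invariant subspace, which must be the whole space. So $\mathbb C^{R_1}$ is a direct sum of copies of $U_{12}$. Burnside's theorem, that an irreducible complex matrix algebra is the full matrix algebra, now gives
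$$\mathbb C^{R_1}=U_{12}\otimes U_{13},\qquad \mathcal A_{12}=\operatorname{End}(U_{12})\otimes I.$$
The algebra $\mathcal A_{13}$ lies in the commutant $I\otimes\operatorname{End}(U_{13})$ and is irreducible on $U_{13}$, so it equals this commutant. The other two modes factor in the same way.

Each $\theta$ is now an anti-isomorphism from $\operatorname{End}(U_{nm})$ to $\operatorname{End}(U_{mn})$. Since automorphisms of a full matrix algebra are inner, we can choose bases in which $\theta(Y)=Y^T$ for all three pairs of modes.

Fix all indices of $\mathcal G$ except those of $U_{nm}\otimes U_{mn}$. The resulting matrix $W$ satisfies $YW=WY$ for every $Y$, so it is scalar. Applying this to the three pairs shows that $\mathcal G$ is a multiple of $\omega_{12}\otimes\omega_{13}\otimes\omega_{23}$, a matrix multiplication tensor. ∎

For a core outside this class, some product $Q=Q_aQ_bQ_c$ of the three projections is nonzero on $V$, whatever bases are used. The back-and-forth sweep $c,b,a,b,c$ then has linearization $Q^*Q$, with the positive eigenvalue $\|Q\|_2^2$.

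As an example, the cross product tensor satisfies $(\mathcal G\times_mY)_{(n)}G_{(n)}^\dagger=\tfrac12(\operatorname{tr}(Y)I-Y)$ for $m\ne n$. To first order, an update replaces the traceless error in one factor by the mean of the other two. Successive differences are multiplied by $-1/2$, which gives the rate $1/8$ per sweep quoted in Section 1.1.

## 6. Generic Cores and General Ground Metrics

We now allow arbitrary right inverses, and take $R_1=\dots=R_N=R\ge5$. *Generic* means outside a proper algebraic subset, so the statements apply to almost every real or complex core.

We use the following case of a theorem of Abo, Ottaviani and Peterson [1, Theorem 5.2], stated through Terracini's lemma. If $k\ge3$, $R$ divides $s$, and $s(k(R-1)+1)\le R^k$, then the tangent spaces to the rank-one tensors in $(\mathbb C^R)^{\otimes k}$ at $s$ generic points form a direct sum.

**Lemma 6.1.** *Let $k\ge4$, and let $w_1,\dots,w_R\in(\mathbb C^R)^{\otimes k}$ be generic. If*
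$$\sum_{i=1}^R\Big(c_iw_i+\sum_{m=1}^kw_i\times_mY_{im}\Big)=0 \tag{6.1}$$
*with all $Y_{im}$ traceless, then all $c_i$ and $Y_{im}$ vanish.*

*Proof.* This is a full rank condition, so one example suffices. For $R\ge5$ and $k\ge4$ we have $(R+1)(k(R-1)+1)\le R^{k-1}$. The cited theorem thus applies to $R(R+1)$ generic rank-one tensors $p_{ij}$, with $1\le i\le R$ and $0\le j\le R$. Put $w_i=\sum_jp_{ij}$.

Independence of the tangent spaces turns (6.1) into the separate equations $c_ip_{ij}+\sum_mp_{ij}\times_mY_{im}=0$. The mode-$m$ vector of each $p_{ij}$ is therefore an eigenvector of $Y_{im}$. A matrix with $R+1$ eigenvectors in general position is scalar. Hence $Y_{im}=0$, and then $c_i=0$. ∎

**Lemma 6.2.** *Let $N\in\{3,4\}$ and let $\mathcal G$ be generic. If $\sum_n\mathcal G\times_nY_n=0$, then every $Y_n$ is scalar.*

*Proof.* Scalars summing to zero are always solutions, so one example with no other solutions suffices. Take $\mathcal G=\sum_i\mathbf e_i^{\otimes N}+\mathbf 1^{\otimes N}$. The entries with pairwise distinct indices give $\sum_n(Y_n\mathbf 1)_{i_n}=0$. Since $R>N$, varying one index shows that $Y_n\mathbf 1=c_n\mathbf 1$, with $\sum_nc_n=0$.

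The term $\mathbf 1^{\otimes N}$ now drops out. The entry with $i$ in position $n$ and $j\ne i$ elsewhere gives $(Y_n)_{ij}=0$. Thus $Y_n=c_nI$. ∎

**Theorem 6.3.** *Let $\mathcal G$ be a generic core of order $N$ and mode length $R\ge5$. If $N\ge5$, there are ground metrics for which the sweep is superlinear in every order. If $N\in\{3,4\}$, no choice of ground metrics and order gives a superlinear sweep.*

*Proof.* Let $N\ge5$. Apply Lemma 6.1 to the mode-$n$ slices. On the space of tensors given by the left side of (6.1), the coefficients $c_1,\dots,c_R$ are well-defined linear functionals. Extend them to the whole space and use them as the columns of $H_n$. Then
$$G_{(n)}H_n=I,\qquad(\mathcal G\times_mY)_{(n)}H_n=0\quad\text{for }m\ne n,\ \operatorname{tr}Y=0. \tag{6.2}$$
These linear equations are an oblique form of the error detection conditions for quantum codes [7].

By (6.2), $Q_n$ annihilates $V_n$ and fixes $\mathcal G\times_mY$ for $m\ne n$ and traceless $Y$. The product of all the $Q_n$, in any order, therefore annihilates $V$, and Lemma 4.2 applies. The corresponding metrics are given in Section 3.

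Now let $N\in\{3,4\}$, and suppose that some sweep is superlinear. Relabel the modes so that its order is $1,\dots,N$. For $m\ne1$ and any $Y$,
$$0=Q_N\cdots Q_1(\mathcal G\times_mY)=\sum_n\mathcal G\times_nY_n,\qquad Y_1=-(\mathcal G\times_mY)_{(1)}H_1,$$
because each $Q_n$ changes its argument by an element of $V_n$. By Lemma 6.2, $(\mathcal G\times_mY)_{(1)}H_1$ is scalar. Define $\mathcal D$ by $D_{(1)}=H_1^T$, and let $Y$ run over the matrix units.

For $N=3$ and $m=2$, we obtain
$$\sum_kg_{ijk}d_{abk}=\delta_{ia}u_{jb}$$
for a matrix $U$, and $G_{(1)}H_1=I$ gives $\operatorname{tr}U=1$. Let $u$ be a nonzero column of $U$. The $R$ independent matrices $\mathbf e_au^T$ lie in the span of the $R$ mode-3 slices, so they span it. Then $G_{(2)}$ has rank one, a contradiction.

For $N=4$, the cases $m=2$ and $m=3$ give
$$\sum_{k,l}g_{ijkl}d_{abkl}=\delta_{ia}u_{jb},\qquad \sum_{j,l}g_{ijkl}d_{ajcl}=0\quad(i\ne a). \tag{6.3}$$
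This is a homogeneous linear system in $(\mathcal D,U)$. To show that it generically has only the zero solution, it suffices to check one core. Take $g_{ijkl}=2\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$. The first equation reads $2d_{abij}+d_{abji}=\delta_{ia}u_{jb}$, so
$$3d_{abij}=2\delta_{ia}u_{jb}-\delta_{ja}u_{ib}.$$
Substituting into the second equation with $c=a$ gives
$$\delta_{ik}(2\operatorname{tr}U-u_{aa})+u_{ik}=0\qquad(i\ne a).$$
Taking $k\ne i$ shows that $U$ is diagonal. Taking $k=i$ and exchanging $i$ with $a$ shows that $\operatorname{tr}U=0$ and $u_{ii}=u_{aa}$. Thus $U=0$ and $\mathcal D=0$. For a generic core, (6.3) therefore forces $H_1=0$, which is not a right inverse. ∎

## 7. Conclusion

The superlinear convergence of AMDM extends from CP decomposition to all direct sums of injective tensor networks, at an order controlled by their cycles. In order three, these are the only superlinear cores up to equivalence. From order five onwards, a suitable ground metric gives superlinear convergence for almost every equidimensional core with mode length at least five.

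All of these results are local and concern exact decompositions with factors of full column rank. The negative results concern contraction over one sweep, from each starting mode in the case of Theorem 5.3. They do not exclude a core whose linearization vanishes for just one starting mode, or only after several sweeps. Classifying such cores, and finding the exact order $\lambda_*$ for an arbitrary graph, remain open.
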